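# Shared or Separate Partners? An All-or-Nothing Law for Contrastive Learning with Mixup-Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-agnostic contrastive learning (DACL) builds a positive pair by mixing a sample twice, each time with a newly drawn partner. We ask what changes if both views use the same partner, and we find that this choice reverses what is learned. We study linear encoders under large-batch InfoNCE with an unrestricted critic. The data are an arbitrary bounded signal in Gaussian noise of unknown covariance. For weak mixing, we classify all linear Mixup schemes, with any number of partners and random weights. If the views differ in the weight of only one partner, the optimal encoders keep *all* information about the signal. In every other case, including DACL, they keep *none*, provided the width allows both outcomes. With a single shared partner, recovery holds at every mixing strength and at every local optimum. For DACL on Gaussian mixtures, we find the sharp class separation at which the failure ends.

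## 1. Introduction

A self-supervised method has to decide, without labels, which parts of its input to keep. In contrastive learning, the construction of positive pairs makes this decision. For domains that lack natural augmentations, Verma et al. (2021) construct the pairs with Mixup (Zhang et al., 2018). Their algorithm, DACL, turns an anchor $x$ into

$$x^{+}=\lambda_1x+(1-\lambda_1)x_1,\qquad x^{++}=\lambda_2x+(1-\lambda_2)x_2,$$

where $\lambda_1,\lambda_2\sim U(\alpha,1)$ and the *partners* $x_1,x_2$ are other samples.

The second partner is drawn in line 12 of their Algorithm 1. Deleting that line gives an equally plausible method, in which the views share a partner. Their Figure 1, which compares a clean anchor with one mixture, also uses only one partner. Their analysis sees Mixup-noise through its first two moments and does not distinguish these constructions.

We ask whether the number of partners affects what is learned. Our contributions are the following:

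- We prove an all-or-nothing law for weak mixing. Every scheme has either exactly the lossless encoders or exactly the uninformative encoders as its optima, and a simple criterion decides which. DACL is of the second kind.
- We show that with one shared partner, at any strength, every local optimum of sufficient width is lossless. For Gaussian mixtures, this recovers the Fisher subspace from pairs that use no label information.
- We determine the sharp separation threshold for DACL on Gaussian mixtures. For two balanced classes and $\alpha\to1$, it is about $4.3/(1-\alpha)$ noise standard deviations.
- We show that the contrast persists for wide encoders when the critic is not told the mixing weights. With fixed weights, the failure also persists under DACL's own projection-head and cosine similarity.

## 2. Contrastive Learning: Problem Definition

**Data.** Let $x=z+g\in\mathbb R^d$, where the signal $z$ is bounded and nonconstant and $g\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The noise $g$ is independent of $z$ and of any label. Neither $\Sigma$ nor the law of $z$ is known. Put

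$$\mathcal S=\Sigma^{-1}\operatorname{range}(\operatorname{Cov}z),\qquad k=\dim\mathcal S.$$

If $z$ takes finitely many values, then $x$ is a Gaussian mixture and $\mathcal S$ is its Fisher subspace.

**Encoders.** An encoder is a matrix $W\in\mathbb R^{r\times d}$ of rank $r$.

- It is *lossless* if its row space contains $\mathcal S$. Then $Wx$ is a sufficient statistic for $z$. Such encoders exist when $r\ge k$.
- It is *blind* if $Wz$ is constant. Then $Wx$ is independent of the signal and the label. Such encoders exist when $r\le d-k$.

**Objective.** Let $(U,V)$ be an encoded positive pair, and let $\tilde V$ be an independent copy of $V$. Up to an additive constant, the large-batch limit of the InfoNCE loss (Oord et al., 2018; Wang & Isola, 2020) with critic $f$ is the negative of

$$\mathbb E f(U,V)-\mathbb E_U\log\mathbb E_{\tilde V}e^{f(U,\tilde V)}. \tag{1}$$

The supremum of (1) over $f$ is the mutual information $I(U;V)$ (Poole et al., 2019). We take this supremum, so that the encoder is the only bottleneck. The critic is discarded after training, as a projection-head is.

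## 3. Domain-Agnostic Contrastive Learning with Mixing Schemes

Let $x_1,\dots,x_m$ be independent copies of $x$. A *mixing scheme* is a random pair of weight vectors $\xi,\xi'\in[0,1]^m$, independent of the data, each with entries summing to at most one. At *strength* $\delta\in(0,1/2]$, it produces

$$x^+=x+\delta\sum_j\xi_j(x_j-x),\qquad x^{++}=x+\delta\sum_j\xi'_j(x_j-x).$$

We assume $\mathbb E\log|\xi-\xi'|>-\infty$, so that the views share finite information. With $a,b$ independent and uniform on $[0,1]$, and $\delta=1-\alpha$, the constructions of Section 1 are:

| Scheme | $m$ | $\xi$ | $\xi'$ |
|---|---|---|---|
| DACL | 2 | $(a,0)$ | $(0,b)$ |
| Shared partner | 1 | $a$ | $b$ |
| Clean anchor | 1 | $0$ | $b$ |

We first let the critic depend on the weights, with negatives formed using the same weights. The encoder then maximizes

$$\mathcal I(W)=I(Wx^+;Wx^{++}\mid \xi,\xi').$$

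Theorem 4 treats hidden weights.

## 4. Theoretical Analysis

We first isolate the part of $\mathcal I$ that depends on the encoder. We then classify the schemes and examine each side of the classification more closely. The proofs are in Appendix B.

Write $h$ for differential entropy and $H$ for discrete entropy. The non-Gaussianity of a random vector $T$ is

$$D(T)=\tfrac12\log\det(2\pi e\operatorname{Cov}T)-h(T).$$

This is the relative entropy of $T$ from the Gaussian with the same mean and covariance. For a unit vector $q=(q_0,\dots,q_m)$, let $T^q=\sum_jq_jT_j$, where the $T_j$ are independent copies of $T$. Let $u,v$ be the coefficient vectors of the two views, scaled to unit length, with index $0$ for the anchor. Set $\rho=u\cdot v$. Expanding the mutual information into entropies gives

$$\mathcal I(W)=-\frac r2\,\mathbb E\log(1-\rho^2)+\Gamma(Wx), \tag{2}$$

where

$$\Gamma(T)=\mathbb E_{\xi,\xi'}\,\gamma(T),\qquad \gamma(T)=D(T^u,T^v)-D(T^u)-D(T^v).$$

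The first term of (2) is the whole contribution of second moments, and it does not depend on $W$. The choice of encoder is therefore made by $\Gamma$.

**Theorem 1 (All or nothing).** *Fix the data and a mixing scheme. There are $c,\delta_0>0$ such that the following holds for all $\delta\le\delta_0$ and all encoders $W$.*

*(i) If $\xi-\xi'$ almost surely has exactly one nonzero entry, then*

$$\Gamma(Wx)\le\Gamma(x)-c\,\delta^2\,[D(x)-D(Wx)].$$

*For $r\ge k$, the maximizers of $\mathcal I$ are exactly the lossless encoders.*

*(ii) For every other scheme,*

$$\Gamma(Wx)\le-c\,D(Wx).$$

*For $r\le d-k$, the maximizers of $\mathcal I$ are exactly the blind encoders.*

*The constants do not depend on $r$. They are unchanged by invertible affine maps of the data and by appending independent Gaussian coordinates.*

DACL falls under (ii), and DACL without line 12 falls under (i). Case (ii) also contains schemes that share several partners but weight them independently, and schemes that redraw the partner only occasionally.

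The mechanism is as follows. Under weak mixing, the shared information is roughly the entropy of the encoded data minus that of the difference between the views. Given the anchor, a single partner makes this difference a rescaled copy of the data. The two entropies then cancel up to a constant, and the next term rewards non-Gaussian directions. With two partners, the difference is a convolution. A normalized convolution gains entropy unless the data are Gaussian, so pure noise scores best.

For a single partner, the restriction to weak mixing is unnecessary.

**Theorem 2 (One partner).** *Take any scheme with $m=1$ and any $\delta\in(0,1/2]$. If $r\ge k$, the local maximizers of $\mathcal I$ are exactly the lossless encoders, and all of them are global maximizers. If $r<k$, the row space of every local maximizer lies in $\mathcal S$.*

The constant $\delta_0$ in Theorem 1 depends on the signal. The next result shows how strong a signal DACL can ignore. Let $\nu$ be a centered, nonconstant random vector with finitely many values. For $W$ with orthonormal rows and a standard Gaussian $g$, define

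$$K_s(W)=\int_0^1 I(\nu;\,saW\nu+g)\,da,\qquad s_*=\inf\{s>0:\ 2K_s(W)>H(W\nu)\text{ for some }W\}.$$

**Theorem 3 (Sharp threshold).** *Use the DACL scheme with $\Sigma=I$, $z=(s/\delta)\nu$ and fixed $r\le d-k$. Normalize encoders to have orthonormal rows. Then $0<s_*<\infty$, and for each fixed $s>0$ the following holds for all sufficiently small $\delta$.*

*(i) If $s<s_*$, the maximizers of $\mathcal I$ are exactly the blind encoders.*

*(ii) If $s>s_*$, every maximizer keeps some two class means at distance at least $c/\delta$, with $c>0$ independent of $\delta$. For two classes, its Bayes error tends to zero as $\delta\to0$.*

In words, DACL keeps a class variable only when a view reveals, on average, more than half of the entropy of the *partner's* class. For two balanced classes, take $\nu=ye$ with $y=\pm1$ and $|e|=1$. Then $s_*$ solves

$$\int_0^1I(y;\,s_*ay+g)\,da=\tfrac12\log2 .$$

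Numerically, the critical distance $2s_*/\delta$ between the means is about $4.3/\delta$. Thus the optimal encoder can perform at chance on classes whose Bayes error is $e^{-\Theta(1/\delta^2)}$. By Theorem 2, a shared partner attains the Bayes error on the same data.

Finally, we relax the two assumptions on the critic in turn.

**Theorem 4 (Restricted critics).**

*(i) (Hidden weights) Fix the signal and $\delta$. Let $r\to\infty$, appending independent Gaussian coordinates so that $d\ge r+k$. Suppose that $W_r$ maximizes the unconditional information $I(Wx^+;Wx^{++})$ up to $o(1)$. For the shared-partner scheme, $I(z;W_rx)\to I(z;x)$. For DACL with $\delta\le\delta_0$, $I(z;W_rx)\to0$.*

*(ii) (Cosine similarity) Take $\xi=(1,0)$, $\xi'=(0,1)$, $\delta\le\delta_0$ and fixed $r\le d-k$. Maximize (1) only over critics $\cos(\psi(U),\psi(V))/\tau$, with one projection-head $\psi$ of any output dimension and any $\tau>0$. Every encoder that scores at least as well as a blind encoder satisfies $D(Wx)\le r\delta^2/c$. In particular, $I(z;Wx)\to0$ as $\delta\to0$.*

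*Here $c,\delta_0$ are the constants of Theorem 1 for the scheme concerned.*

## 5. Related Work

**Contrastive learning:** The closest recovery guarantee is that of Bansal et al. (2025), who study how linear InfoNCE with a dot-product critic finds the Fisher subspace of a Gaussian mixture. Their positive sample is biased towards the anchor's own component, so the pairs carry label information. With a richer critic, Theorem 2 needs no such information, allows every bounded signal, and covers all local optima. Wang & Isola (2020) identify the preference of InfoNCE for high-entropy embeddings. Theorem 1 shows that, for Mixup, the construction of the pair decides whether high entropy is favored or penalized.

**Mixup based methods:** Verma et al. (2021) explain Mixup-noise through a covariance-dependent regularizer, and suggest mixing more than two samples as future work. Theorem 1 determines the effect of such extensions in our setting. Hu et al. (2023) argue informally that Mixup concentrates on the span of the class means. Theorems 1 and 3 show that with separate partners the optimum can discard the class means entirely. Lee et al. (2021) contrast mixed samples with unmixed ones, as in the clean-anchor scheme. We know of no earlier analysis of whether views should share a partner.

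**Entropy methods:** Our data model is that of non-Gaussian component analysis (Blanchard et al., 2006). Non-Gaussianity is a classical projection index (Huber, 1985), and Goyal & Shetty (2019) use its monotonicity under Gaussian noise to obtain a polynomial-time algorithm. The Shannon–Stam deficit is also monotone under Gaussian noise (Carlen & Soffer, 1991). Our Lemma 5 is a strict, anisotropic form of that fact, proved by the chain-rule argument used by Gavalakis & Kontoyiannis (2025). Entropy jump inequalities (Ball et al., 2003; Maitre, 2026) bound $D(T^q)/D(T)$ from above. Exact blindness also needs a uniform bound from below, which Lemma 2 supplies.

## 6. Discussion and Future Work

Redrawing the partner looks like a minor sampling choice. In our model it changes the optimal representation from a sufficient statistic to pure noise.

The results concern population objectives and linear encoders, and we report no experiments. They do not contradict the empirical gains of DACL with deep encoders. The recovery results use an unrestricted critic, and we do not claim them for a tied head with cosine similarity. A natural experiment is therefore to combine a shared partner with untied heads. Finite-sample rates and an analogous classification for Binary-Mixup remain open.

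# Appendix

## A. Additional Discussion on Theoretical Analysis

**On the choice of coordinates.** Mixing commutes with affine maps, and $\mathcal I(W)$ depends only on the row space of $W$. We may therefore assume that $\Sigma=I$, $\mathbb Ez=0$, $\mathcal S=\mathbb R^k\times\{0\}$, and that $W$ has orthonormal rows. We regard $z$ as a vector in $\mathbb R^k$ with covariance $C\succ0$. From now on, $g,g',g''$ are independent standard Gaussians of the appropriate dimensions.

For a matrix $A$ with $k$ columns, put $T_A=Az+g$. Two matrices with the same $Q=A^\top A$ differ, after padding with zero rows, by an orthogonal map. Independent Gaussian coordinates contribute nothing to $D$. Hence $D(T_A^q)$, $\gamma(T_A)$ and $I(z;T_A)$ depend on $A$ only through $Q$, and we may take $A=Q^{1/2}$.

The output $Wx$ has the law of $T_A$, where $A$ consists of the first $k$ columns of $W$. Its matrix $Q=Q(W)$ satisfies $0\preceq Q\preceq I$. The encoder is lossless exactly when $Q=I$, and blind exactly when $Q=0$.

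**On the finiteness of (2).** The unnormalized coefficient vectors $\bar u,\bar v$ are probability vectors, so $\bar u_i-\bar v_i=\sum_{j\ne i}(\bar u_i\bar v_j-\bar u_j\bar v_i)$. Cauchy–Schwarz and Lagrange's identity give $\delta^2|\xi-\xi'|^2\le2m(1-\rho^2)$. The first term of (2) is therefore finite.

The functional $D$ is affine invariant and additive over independent blocks. By data processing, it does not increase under surjective linear maps. Together with (F1) below, this gives

$$-2D(T)\le\gamma(T)\le(m+1)D(T). \tag{3}$$

## B. Proof

Call a random vector *regular* if it is the sum of a bounded vector and an independent nondegenerate Gaussian. Regularity is preserved by surjective linear maps and by conditioning on some of the coordinates. Dividing characteristic functions shows that a regular vector is Gaussian only if its bounded part is constant. In particular, $D(T_A)>0$ for $A\ne0$.

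Let $J(Y)$ be the Fisher information matrix of $Y$, and let $\phi$ be the standard Gaussian density. We use four published facts.

- **(F1)** For independent regular $Y_j$ and a unit vector $q$, we have $h(\sum q_jY_j)\ge\sum q_j^2h(Y_j)$. If at least two $q_j$ are nonzero, equality forces every $Y_j$ with $q_j\neq0$ to be Gaussian (Stam, 1959; Carlen & Soffer, 1991).
- **(F2)** Let $Y$ be regular, and let $N$ be an independent centered linear image of a regular vector. Then $h(Y+tN)=h(Y)+\frac{t^2}2\operatorname{tr}(J(Y)\operatorname{Cov}N)+o(t^2)$ (de Bruijn's identity; see Rioul, 2011).
- **(F3)** If $Y$ has density $f\phi$, then $\mathbb E\log f(Y)\le\frac12\mathbb E|\nabla\log f(Y)|^2$ (Gross, 1975).
- **(F4)** For bounded $\zeta$ and $Q\succ0$, the gradient in $Q$ of $I(\zeta;Q^{1/2}\zeta+g)$ is $\frac12\mathbb E\operatorname{Cov}(\zeta\mid Q^{1/2}\zeta+g)$ (Palomar & Verdú, 2006).

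We write $\Delta_q(T)=h(T^q)-h(T)=D(T)-D(T^q)$, which is nonnegative by (F1).

**Lemma 1.** *For bounded $\zeta$, the map $(B,L)\mapsto h(B\zeta+Lg)$ is smooth wherever $LL^\top\succ0$.*

*Proof.* Multiplying by $(LL^\top)^{-1/2}$ reduces to $L=I$. With $\zeta'$ an independent copy of $\zeta$,

$$h(B\zeta+g)=h(g)-\mathbb E\log\mathbb E_{\zeta'}\exp\!\Big(-g^\top B(\zeta-\zeta')-\tfrac12|B(\zeta-\zeta')|^2\Big).$$

Every derivative in $B$ of the logarithm is bounded by a polynomial in $|g|$, locally uniformly in $B$. We may thus differentiate under the expectation. ∎

By Lemma 1, (3) and dominated convergence, $\Gamma$, $D$ and $I(z;T_A)$ are continuous in $Q$.

### B.1. Proof of Theorem 1

Part (ii) must hold for encoders arbitrarily close to blind ones, where all the non-Gaussianities vanish together. We therefore begin by controlling their ratios $\theta_A(q)=D(T_A^q)/D(T_A)\in[0,1]$.

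**Lemma 2.** *Let $A_i$ be a bounded sequence of nonzero $k\times k$ matrices, and let unit vectors $q^{(i)}$ converge to $q$. If $q=e_0=(1,0,\dots,0)$, then $\theta_{A_i}(q^{(i)})\to1$. If $q$ has at least two nonzero entries, then $\limsup\theta_{A_i}(q^{(i)})<1$.*

*Proof.* We may pass to subsequences, so assume $A_i\to A$. If $A\ne0$, the claim follows from Lemma 1 and (F1). Suppose that $A=0$.

Whitening $T_{A_i}$ gives $Y_{B_i}$, where

$$Y_B=Bz+(I-BCB^\top)^{1/2}g,\qquad B_i=(I+A_iCA_i^\top)^{-1/2}A_i\to0.$$

Expand $M(t)=\mathbb Ee^{t\cdot z-t^\top Ct/2}=1+\sum_{n\ge3}M_n(t)$ into homogeneous polynomials. If $f_{B,q}\phi$ is the density of $Y_B^q$, then

$$\int f_{B,q}(y)\,e^{t\cdot y-|t|^2/2}\phi(y)\,dy=\prod_jM(q_jB^\top t). \tag{4}$$

The transform on the left sends the Hermite polynomial of multi-index $\kappa$ to $t^\kappa$. It is thus an isometry from $L^2(\phi)$ onto power series with the norm $\|\sum c_\kappa t^\kappa\|^2=\sum\kappa!\,c_\kappa^2$.

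*High degrees.* Fix $\beta>0$ with $\beta^2\|C\|\le1/2$. When $\|B\|=\beta$, the law of $Y_B^q$ is a mixture of Gaussians with uniformly bounded means and covariance between $I/2$ and $I$. Hence $\|f_{B,q}\|_{L^2(\phi)}\le L$, with $L$ independent of such $B$ and of $q$. By homogeneity, the degree-$n$ part of (4) has norm at most $L(\|B\|/\beta)^n$ for all $B$ and $q$.

*Low degrees.* If $\|B\|=1$, then $Bz$ is bounded and nonconstant, hence not Gaussian. So some $M_n(B^\top\cdot)$ is nonzero. By compactness, there is $n_0$ such that $\sum_{n=3}^{n_0}\|M_n(B^\top\cdot)\|^2$ has a positive lower bound on $\|B\|=1$. Put

$$\eta_i^2=\sum_{n=3}^{n_0}\|M_n(B_i^\top\cdot)\|^2.$$

Then $\eta_i\to0$, and homogeneity gives $\eta_i\ge c'\|B_i\|^{n_0}$ for large $i$, with $c'>0$. The degrees above $n_0$ in (4) therefore have total norm $O(\|B_i\|^{n_0+1})=o(\eta_i)$. For $3\le n\le n_0$, the degree-$n$ part is $\sum_j(q_j^{(i)})^nM_n(B_i^\top\cdot)+O(\eta_i^2)$.

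*Passing to entropy.* Along a subsequence, $M_n(B_i^\top\cdot)/\eta_i\to P_n$ with $\sum_{n=3}^{n_0}\|P_n\|^2=1$. Hence $(f_{B_i,q^{(i)}}-1)/\eta_i$ converges in $L^2(\phi)$ to a function with squared norm

$$\Theta(q)=\sum_{n=3}^{n_0}\Big(\sum_jq_j^n\Big)^2\|P_n\|^2.$$

Now $D(Y_B^q)=\int\chi(f_{B,q}-1)\,\phi$, where $\chi(s)=(1+s)\log(1+s)-s$. This function satisfies $0\le\chi(s)\le s^2$, and $\chi(s)\sim s^2/2$ at zero. Uniform integrability gives $D(T_{A_i}^{q^{(i)}})/\eta_i^2\to\Theta(q)/2$.

The same argument with the constant sequence $e_0$ gives $D(T_{A_i})/\eta_i^2\to1/2$. Thus $\theta_{A_i}(q^{(i)})\to\Theta(q)$. Finally, $\Theta(e_0)=1$ and $\Theta(q)\le\max_jq_j^2$, which proves both claims. ∎

We next choose an orthonormal basis $p,q$ of the span of $u,v$. Let $q$ be the normalization of $u/u_0-v/v_0$, and choose the sign of $p$ so that $p_0>0$. Since $q_0=0$, we have

$$p_0\ge u_0\ge1-\delta,\qquad D(T^u,T^v)=D(T^p,T^q).$$

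For fixed weights, as $\delta\to0$,

$$u,v\to e_0,\qquad q\to(0,\xi-\xi')/|\xi-\xi'|. \tag{5}$$

**Lemma 3.** *Take a scheme as in Theorem 1(ii). For every $R$, there are $c,\delta_0>0$ such that $\Gamma(T_A)\le-cD(T_A)$ whenever $\|A\|\le R$ and $\delta\le\delta_0$.*

*Proof.* Write $T=T_A$ and $p=p_0e_0+(1-p_0^2)^{1/2}w$, where $w$ is a unit vector orthogonal to $e_0$ and $q$. The terms with $w$ are absent if $p_0=1$. Applying (F1) conditionally on $T^q$ gives

$$D(T^p,T^q)-D(T^q)\le p_0^2D(T)+(1-p_0^2)\,[D(T^w,T^q)-D(T^q)].$$

We have $D(T^w,T^q)\le mD(T)$ and $1-p_0^2\le2\delta$. Therefore, for $A\ne0$,

$$\frac{\gamma(T_A)}{D(T_A)}\le1+2m\delta+\theta_A(q)-\theta_A(u)-\theta_A(v).$$

Let $G_\delta(\xi,\xi')$ be the supremum of the left side over $0<\|A\|\le R$. It is bounded, by (3). By (5) and Lemma 2, $\limsup_{\delta\to0}G_\delta\le0$ almost surely. The inequality is strict when $\xi-\xi'$ has at least two nonzero entries, and this event has positive probability. Fatou's lemma gives $\limsup_{\delta\to0}\mathbb EG_\delta<0$, which proves the claim. ∎

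For part (i), define $F(T)=\operatorname{tr}(J(T)\operatorname{Cov}T)-\dim T$. Like $D$, it is affine invariant and unaffected by independent Gaussian coordinates. If $T$ is centered and white with density $f\phi$, then $F(T)=\mathbb E|\nabla\log f(T)|^2$.

**Lemma 4.** *There is $c'>0$ such that, for all $0\preceq A\preceq I$,*

$$\tfrac12[F(T_I)-F(T_A)]\ \ge\ D(T_I)-D(T_A)\ \ge\ c'\|I-A\|.$$

*Proof.* The vector $(Az+g,\,(I-A^2)^{1/2}z+g')$ has $Q=I$. Whiten it by a block-triangular map to obtain $(Y_1,Y_2)$ with density $f\phi$, where $Y_1$ is an invertible linear image of $T_A$. Jensen's inequality gives $\mathbb E|\nabla_1\log f|^2\ge F(T_A)$. Applying (F3) to $Y_2$ given $Y_1$ gives $\mathbb E|\nabla_2\log f|^2\ge2[D(T_I)-D(T_A)]$. Adding these proves the first inequality.

For the second, write $D(T_A)=\frac12\log\det(I+CQ)-I(z;T_A)$ with $Q=A^2$. Let $\hat z=\mathbb E[z\mid T_A]$, and let $\ell$ be the best linear estimator of $z$ from $T_A$. By (F4), the gradient of $D$ at $Q\succ0$ is half the difference of their error covariances:

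$$\nabla_QD=\tfrac12\mathbb E(\hat z-\ell)(\hat z-\ell)^\top\succeq0.$$

At $Q=I$ this matrix is positive definite. Indeed, $\hat z$ is bounded, while every nonzero linear functional of $\ell=C(I+C)^{-1}T_I$ is unbounded. By continuity, the gradient is at least a positive multiple of $I$ in a fixed neighborhood of $Q=I$. Integrating along the segment from $Q$ to $I$ gives $D(T_I)-D(T_A)\ge c'\operatorname{tr}(I-Q)\ge c'\|I-A\|$. ∎

*Proof of Theorem 1.* Part (ii) follows from Lemma 3 with $R=1$. Blind encoders have $\Gamma=0$, and all others have $D>0$.

For part (i), condition on the weights and relabel the partners so that $\xi,\xi'$ differ only in entry $1$. Put

$$N=\sum_{j\ge2}\xi_jT_j,\qquad t=\frac{\delta}{1-\delta\sum_{j\ge2}\xi_j}.$$

The unnormalized views differ by a nonzero multiple of $T_1-T_0$. Their pair is therefore an invertible linear image of $(T_0+tN,\,T_1+tN)$. By (F2) and the expansion of the log-determinant,

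$$D(T^u,T^v)=2D(T)-\delta^2F(T)\sum_{j\ge2}\xi_j^2+o(\delta^2),$$

$$D(T^u)=D(T)-\tfrac12\delta^2|\xi|^2F(T)+o(\delta^2),$$

and likewise for $v$. Hence $\gamma(T)=\frac12\delta^2(\xi_1^2+\xi_1'^2)F(T)+o(\delta^2)$.

By Lemma 1, this representation of the pair extends $\gamma(T_A)$ to a smooth function of $(A,\delta,\xi,\xi_1')$ on the compact parameter set, including $\delta=0$ and $\xi_1=\xi_1'$. Taylor's theorem and averaging over the weights give

$$\Gamma(T_A)=c\,\delta^2F(T_A)+\delta^3E_\delta(A).$$

Here $c>0$, and $E_\delta$ is $L$-Lipschitz on $\|A\|\le1$ with $L$ independent of $\delta$. By Lemma 4,

$$\Gamma(T_I)-\Gamma(T_A)\ge(2c\,\delta^2-L\delta^3/c')\,[D(T_I)-D(T_A)].$$

For small $\delta$, this is the required inequality. The bracket is positive unless $A=I$, again by Lemma 4. In both parts, the constants depend only on the scheme and on the law of $z$ in $\mathbb R^k$. ∎

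### B.2. Proof of Theorem 2

**Lemma 5.** *For $m=1$, $\Gamma(T_{Q^{1/2}})$ is strictly increasing in $Q$ in the positive semidefinite order.*

*Proof.* The views are an invertible linear image of $(T_0,T_1)$, so $\gamma=\Delta_u+\Delta_v$. At least one of $u,v$ has two nonzero entries, and $\Delta_{e_0}=0$. It suffices to treat $\Delta_u$ with $u_0u_1\ne0$.

Let $Q'\preceq Q$ with $Q'\ne Q$. Put $Y=Q'^{1/2}z+g$ and $Z=(Q-Q')^{1/2}z+g'$, so that the pair $(Y,Z)$ has matrix $Q$. By the chain rule,

$$\Delta_u(Y,Z)-\Delta_u(Y)=h(Z^u\mid Y^u)-h(Z\mid Y)\ge h(Z^u\mid Y_0,Y_1)-h(Z\mid Y).$$

Given $Y_0,Y_1$, the vectors $Z_0,Z_1$ are independent and regular. They are not Gaussian, because the posterior of $z$ is equivalent to its prior and $(Q-Q')^{1/2}z$ is nonconstant. The right side is therefore positive by (F1). ∎

*Proof of Theorem 2.* Suppose that the row space $\mathcal V$ of $W$ neither contains $\mathcal S$ nor lies in it. We find unit vectors $e\in\mathcal S$ and $n\perp\mathcal S$, and an angle $\vartheta\in(0,\pi/2]$, such that

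$$\mathcal V=\mathcal V_0\oplus\mathbb R(e\cos\vartheta+n\sin\vartheta),\qquad \mathcal V_0\perp e,n.$$

If $Q(W)$ has an eigenvalue $\cos^2\vartheta\in(0,1)$, let $e$ be a unit eigenvector. The normalized projection of $e$ onto $\mathcal V$ has the form $e\cos\vartheta+n\sin\vartheta$. Its orthogonal complement in $\mathcal V$ is orthogonal to $e$, and hence also to $n$.

Otherwise $Q(W)$ is a projection, and $\mathcal V=(\mathcal V\cap\mathcal S)\oplus(\mathcal V\cap\mathcal S^\perp)$. We then take $e\in\mathcal S\cap\mathcal V^\perp$, $n\in\mathcal V\cap\mathcal S^\perp$ and $\vartheta=\pi/2$.

In both cases, decreasing $\vartheta$ slightly adds a positive multiple of $ee^\top$ to $Q$. By Lemma 5, $W$ is not a local maximizer. Comparing dimensions gives the stated inclusions. Lossless encoders have $Q=I$, so they are global maximizers by the same lemma. ∎

### B.3. Proof of Theorem 3

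Write $T=A\nu+g$ with $A=(s/\delta)W$ restricted to $\mathcal S$, and put $\mu_j=A\nu_j$. Given the $\mu_j$, each of $T^u$, $T^v$ and $(T^p,T^q)$ is a shifted standard Gaussian. Therefore

$$\begin{aligned}\gamma&=h(T^u)+h(T^v)-h(T^p,T^q)\\&=I(\mu_0,\mu_1;T^u)+I(\mu_0,\mu_2;T^v)-I(\mu_0,\mu_1,\mu_2;T^p,T^q).\end{aligned}\tag{6}$$

In particular $|\gamma|\le4H(\nu)$, so Fatou's lemma applies in both directions. Note that $u_1/\delta\to a$ and $v_2/\delta\to b$ as $\delta\to0$.

**Lemma 6.** *For fixed $W$, $\liminf_{\delta\to0}\Gamma(Wx)\ge2K_s(W)-H(W\nu)$.*

*Proof.* Distinct values of $\mu_0$ move infinitely far apart, while $u_1\mu_1$ stays bounded. By Fano's inequality, $I(\mu_0;T^u)\to H(W\nu)$. Also $I(\mu_1;T^u\mid\mu_0)\to I(\nu;saW\nu+g)$. The same holds for $v$, with $b$ in place of $a$. The last information in (6) is at most $3H(W\nu)$. Averaging over $a,b$ proves the claim. ∎

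**Lemma 7.** *Let $\delta_i\to0$, $W_i\to W$ and $A_i=(s/\delta_i)W_i$. Along a subsequence, there is a function $\omega$ of $\nu$ that determines $W\nu$ and satisfies*

$$\limsup\Gamma(W_ix)\le2K_s(W)-H(\omega).$$

*If $\omega$ is constant, then $A_i$ is bounded on $\mathcal S$.*

*Proof.* Let $e,e'$ range over differences of values of $\nu$. Pass to a subsequence on which each $|A_ie|$ is bounded or tends to infinity, and each ratio $|A_ie|/(1+|A_ie'|)$ converges in $[0,\infty]$. Call two values of $\nu$ equivalent if their difference stays bounded under $A_i$, and let $\omega$ be the class of $\nu$. Equivalent values have the same image under $W$. The differences span $\mathcal S$, which proves the last assertion.

Let $g_0$ be the noise in $T_0$. Data processing gives

$$h(T^u)-h(u_0T_0)=I(T_1;T^u)\le I(T_1;u_0g_0+u_1T_1)=I(\nu;u_1A\nu+g)-r\log u_0.$$

Thus $\Delta_u\le I(\nu;u_1A\nu+g)$, and similarly for $v$. Also $h(T^p\mid T^q)\ge h(T^p\mid T_1,T_2)=h(T)+r\log p_0$. By (6),

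$$\gamma\le I(\nu;u_1A\nu+g)+I(\nu;v_2A\nu+g)-\Delta_q-r\log p_0. \tag{7}$$

Applying (F1) conditionally gives $h(T^q\mid\omega_1,\omega_2)\ge h(T\mid\omega)\ge h(T)-H(\omega)$. Hence

$$\Delta_q\ge I(\omega_1,\omega_2;T^q)-H(\omega).$$

Almost surely, $a,b>0$ and $b/a$ avoids the finitely many limiting ratios. By (5), $|q_1A_ie+q_2A_ie'|$ then tends to infinity whenever $|A_ie|$ or $|A_ie'|$ does. The nearest-mean rule therefore recovers $(\omega_1,\omega_2)$ from $T^q$ with vanishing error. So $I(\omega_1,\omega_2;T^q)\to2H(\omega)$ and $\liminf\Delta_q\ge H(\omega)$. Substituting in (7) and averaging over $a,b$ completes the proof. ∎

*Proof of Theorem 3.* The entropy $H(W\nu)$ takes finitely many values, and $K_s(W)=0$ when it vanishes. Moreover, $K_s(W)\le s^2\mathbb E|\nu|^2/2$, and $K_s(W)\to H(W\nu)$ as $s\to\infty$. Hence $0<s_*<\infty$. By (F4), $K_s(W)$ is strictly increasing in $s$ when $W\nu$ is nonconstant.

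(i) Blind encoders have $\Gamma=0$. Suppose that non-blind encoders $W_i$ have $\Gamma\ge0$ along some sequence $\delta_i\to0$. Pass to a convergent subsequence and apply Lemma 7. If $\omega$ is constant, then the $A_i$ are bounded and nonzero, which contradicts Lemma 3 for the signal $\nu$. Otherwise $2K_s(W)\ge H(\omega)>0$, so $W\nu$ is nonconstant. For $s<s'<s_*$ we then have $2K_{s'}(W)>H(\omega)\ge H(W\nu)$. This contradicts the definition of $s_*$.

(ii) By Lemma 6, the maximum of $\Gamma$ stays above a positive constant as $\delta\to0$. By Lemma 7, every limit point $W$ of maximizers has $K_s(W)>0$, so $W\nu$ is nonconstant. By compactness, $\max_e|We|$ has a positive lower bound over all maximizers for small $\delta$, where $e$ ranges over differences of values of $\nu$. Multiplying by $s/\delta$ proves the claim. ∎

### B.4. Proof of Theorem 4

*Part (i).* Let $\Lambda=(a,b)$, and let $U,V$ be the encoded views. Then

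$$I(U;V)=\mathcal I(W)+I(\Lambda;U)+I(\Lambda;V)-I(\Lambda;U,V). \tag{8}$$

The information that the views of a regular vector carry about $\Lambda$ is finite. Indeed, second moments bound their entropy from above. Their conditional entropy is bounded from below by that of the Gaussian part, which is finite because $\log(1-\rho^2)$ is integrable.

After rotating the output, $Wx$ has the law of $(Q^{1/2}z+g,\,N)$, where $N$ is an independent standard Gaussian in $\mathbb R^{r-k}$. Let $E$ be any of $U$, $V$ and $(U,V)$, and split it accordingly as $(E_S,E_N)$. Then

$$I(\Lambda;E)=I(\Lambda;E_N)+I(\Lambda;E_S\mid E_N),$$

and the first term does not depend on $W$.

The signal block can be realized as $Q^{1/2}(z+g')+(I-Q)^{1/2}g''$. So $E_S$ is a linear function of $\bar E$, the corresponding view or pair of views of $(z+g',g'')$. Since $\bar E$ and $E_N$ are independent given $\Lambda$,

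$$0\le I(\Lambda;E_S\mid E_N)\le I(\Lambda;\bar E\mid E_N)=I(\Lambda;\bar E)-I(E_N;\bar E).$$

The right side depends on neither $W$ nor $d$. As $r\to\infty$, $I(E_N;\bar E)$ increases to the information in the infinite sequence of Gaussian coordinates. For a view with anchor weight $\lambda$, the empirical variance of that sequence is $\lambda^2+(1-\lambda)^2$, which determines $\lambda\in[1/2,1]$. The sequence thus determines every weight on which the law of $\bar E$ depends. Hence the right side tends to zero.

By (2) and (8), $I(U;V)=C_r+\Gamma(Wx)+o(1)$ uniformly in $W$, where $C_r$ does not depend on $W$. The function $\Gamma$ is continuous on the compact set $0\preceq Q\preceq I$. Its unique maximizer is $I$ for the shared partner (Lemma 5) and $0$ for DACL (Lemma 3). Both are attainable, since $k\le r\le d-k$. So $Q(W_r)$ converges to the maximizer, and continuity of $I(z;T_A)$ gives the claim.

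*Part (ii).* Here $\rho=1/(1+\epsilon^2)$ with $\epsilon=\delta/(1-\delta)\le2\delta$. Put $I_0=-\frac r2\log(1-\rho^2)$. By (2) and Theorem 1(ii), an encoder $W$ scores at most $I_0-cD(Wx)$ with any critic.

For a blind encoder, the head can rescale the views to standard Gaussians with correlation $\rho$. Let $t=2(1-\rho)$, $\psi(U)=(U,L)$ and $\tau=t/L^2$. After subtracting the constant $1/\tau$, the critic tends to $-|U-V|^2/(2t)$ as $L\to\infty$. It lies between this limit and zero, because projection onto the ball of radius $L$ is 1-Lipschitz. By dominated convergence and a Gaussian integral, (1) tends to

$$-\frac r2+\frac r2\log\frac{1+t}{t}+\frac r{2(1+t)}\ \ge\ -\frac r2\log t\ =\ I_0-\frac r2\log\frac2{1+\rho}\ \ge\ I_0-r\delta^2.$$

Comparing the two bounds gives $D(Wx)\le r\delta^2/c$. Since $D$ is continuous in $Q$ and vanishes only at $Q=0$, we obtain $Q(W)\to0$, and hence $I(z;Wx)\to0$. ∎
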